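\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf A Short Proof of the Timed Transition Theorem\\ for Distributed Cooperative Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verginis and Dimarogonas gave a distributed model-free protocol by which $N$ robots carry a rigidly grasped object to an adjacent workspace cell in a prescribed time. We give a short proof of their theorem under their hypotheses: continuous dynamics, positive definite inertia, bounded disturbances and no singularities. With the transformed errors as the state, the closed loop has no constraints, and one elementary observation, used twice, shows that its solutions are bounded. Tracking, boundedness and containment in the two cells follow for all admissible parameters. Arrival in the Euclidean ball about the target center is proved under an explicit inequality on the performance functions, which the designer can always meet. The original statement omits this inequality, and we show that it cannot be dropped.
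\end{abstract}

\section{Introduction}

Planning under timed temporal logic requires a finite model whose transitions the robots can execute on schedule. For cooperative manipulation with unknown dynamics, such a model was constructed by Verginis and Dimarogonas \cite{VD17}, and the approach was developed further in \cite{VD18,VMD20}. The main result of \cite{VD17}, its Theorem~2, says that a prescribed performance controller moves the object and the agents between adjacent cells in a given time, with bounded signals.

Prescribed performance control, a relative of funnel control \cite{IRS02}, is due to Bechlioulis and Rovithakis \cite{BR08,BR14}. The proof in \cite{VD17} follows \cite{BR14}. It constructs a maximal solution for the normalized errors in an open cube and carries out a Lyapunov analysis for each of the two control loops. It then converts the resulting bounds into a compact subset of the cube, and excludes finite escape by contradiction.

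Other arguments are available for related controllers. Zhang and Yang \cite{ZY17} reason by contradiction from an error reaching its bound. Lanza et al.\ \cite{L26} use a barrier function on nested constrained domains, with a separate lemma for the intermediate errors. The closest recent argument known to us is that of Gkesoulis et al.\ \cite{G26}, who treat smooth Euler--Lagrange systems with essentially the same velocity loop, in the harder setting of output feedback. They choose two Lyapunov levels in succession and exclude a first contact with the boundary of the resulting region. All of these proofs have to keep a solution away from a boundary on which the feedback is singular.

In this paper we read the definitions of the controller backwards, as formulas for the pose and the velocity in terms of the transformed errors. The closed loop becomes a continuous differential equation on all of $\mathbb R^{12}$, in which the performance bounds hold identically. It remains to show that solutions are bounded, and for this it suffices to look at the times when an error is not decreasing. There is no boundary to avoid, no level to choose, no bound to convert back and no Lipschitz condition to check.

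The ingredients are not new. Writing an error as a performance function times a sigmoid of an unconstrained variable is the idea of \cite{BR08}. Lemma~\ref{lem:max} below is an elementary form of the usual boundedness argument, and the two sign computations to which we apply it also underlie \cite{BR14,VD17,G26}. Our contribution is to combine them so that the surrounding constructions become unnecessary.

One correction to \cite{VD17} is needed. Its proof passes from a bound $l_0$ on each coordinate of the position error to the same bound on the Euclidean norm. This does no harm to containment, since the cells are cubes, but it affects the arrival condition. Read for all parameter choices, the claim that the protocol meets that condition is false. The text of \cite{VD17} does ask for suitably selected performance functions, and inequality \eqref{eq:term} below says which selections are suitable.

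Section~\ref{sec:pre} collects the preliminaries, and Section~\ref{sec:prob} describes the model and the problem. Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:term} shows why \eqref{eq:term} is needed, and Section~\ref{sec:con} concludes.

\section{Notation and Preliminaries}\label{sec:pre}

\subsection{Notation}
The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Scalar functions act on vectors componentwise. Poses belong to $\mathbb M=\mathbb R^3\times\mathbb T^3$, where the torus $\mathbb T^3$ carries the Euler angles. Along a trajectory, angles are lifted continuously to $\mathbb R^3$, so that poses can be subtracted. We write
\[
\sigma(y)=\tanh(y/2).
\]
This is the inverse of $\xi\mapsto\ln\frac{1+\xi}{1-\xi}$ on $(-1,1)$, and
\[
|\sigma|<1,\qquad 0<\sigma'=\tfrac12(1-\sigma^2)\le\tfrac12 .
\]

\subsection{Dynamical Systems}
The only result we quote is Peano's existence theorem, with the continuation theorem that accompanies it.

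\begin{thm}[{\cite[Ch.~II, Thms.~2.1 and 3.1]{H}}]\label{thm:ode}
Let $E\subset[t_0,\infty)\times\mathbb R^n$ be relatively open, let $H:E\to\mathbb R^n$ be continuous, and let $(t_0,y_0)\in E$. Then $\dot y=H(t,y)$, $y(t_0)=y_0$, has a solution, and every solution extends to a maximal one, on an interval $[t_0,t_{\max})$. If $t_{\max}<\infty$, its graph lies in no compact subset of $E$.
\end{thm}

In particular, when $E=[t_0,\infty)\times\mathbb R^n$, a bounded maximal solution has $t_{\max}=\infty$.

\begin{lem}\label{lem:max}
A $C^1$ curve $y:[t_0,t_{\max})\to\mathbb R^n$ is bounded if it is bounded on the set of times at which $y^\top\dot y\ge0$.
\end{lem}
\begin{proof}
On any interval $[t_0,t]$, the function $\|y\|^2$ attains its maximum either at $t_0$ or at a time where its derivative $2y^\top\dot y$ is nonnegative.
\end{proof}

\section{Problem Formulation}\label{sec:prob}

\subsection{System Model}
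Let $N$ agents rigidly grasp an object with pose $x=(p,\eta)\in\mathbb M$, where $p$ is the center of mass. By rigidity, the poses and velocities of the end-effectors are functions of $(x,\dot x)$. The coupled dynamics of \cite{VD17} therefore have the form
\begin{equation}\label{eq:dyn}
M(x)\ddot x+F(x,\dot x,t)=\sum_{i=1}^N J_i(x)^\top u_i .
\end{equation}
Here $u_i\in\mathbb R^6$ is the input of agent $i$, $J_i$ is the object-to-agent Jacobian and $M$ is the coupled inertia. The term $F$ collects Coriolis forces, gravity, model uncertainties and disturbances. In the notation of \cite{VD17}, $J_i=J_{O_i}$, $M=\widetilde M$ and $F=\widetilde C\dot x+\widetilde h+\widetilde w$. The controller knows neither $M$ nor $F$.

\begin{assum}\label{as}
The maps $M,J_i:\mathbb M\to\mathbb R^{6\times6}$ are continuous, $M$ is positive definite and each $J_i$ is invertible. The map $F$ is continuous, and it is bounded, uniformly in $t$, when $(x,\dot x)$ ranges over a compact set.
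\end{assum}

This is what the hypotheses of \cite{VD17} give: continuous model terms, bounded continuous disturbances and no singularities. Models that are regular on only part of $\mathbb M$ are covered in Remark~\ref{rem:sing}.

\subsection{Workspace Partition}
Let $\mathcal S(t)\subset\mathbb R^3$ be the set occupied by the object and the agents, and let $\hat L$ be a constant such that, in every configuration,
\begin{equation}\label{eq:body}
\|p_s-p\|\le\hat L\quad\text{for all }p_s\in\mathcal S .
\end{equation}
Fix $l_0>0$ and put $L=\hat L+l_0$. The workspace is divided into finitely many disjoint cubes
\[
\pi_j=p^c_j+[-L,L)^3 .
\]
Two cells are \emph{adjacent} if their centers are at distance $2L$. Since the cells are disjoint, the centers then differ in exactly one coordinate, and the union of the two cells is a box.

\begin{defn}\label{def:in}
The system is \emph{in} $\pi_j$ at time $t$ if (i) $\mathcal S(t)\subset\pi_j$ and (ii) $\|p(t)-p^c_j\|<l_0$.
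\end{defn}

\begin{defn}\label{def:tr}
Let the system be in $\pi_j$ at $t_0$. There is a \emph{transition} $\pi_j\to\pi_{j'}$ of duration $\delta t$ if some bounded input puts the system in $\pi_{j'}$ at $t_f=t_0+\delta t$ and keeps $\mathcal S(t)\subset\pi_j\cup\pi_{j'}$ on $[t_0,t_f]$.
\end{defn}

\subsection{Specification}
Each cell $\pi_j$ carries a set $\mathcal L(\pi_j)$ of atomic propositions. A motion that is in $\pi_{r_n}$ at the times $t_1<t_2<\cdots$ generates the timed word $(\mathcal L(\pi_{r_n}),t_n)_{n\ge1}$. Tasks are formulas of Metric Interval Temporal Logic (MITL) in the point-wise semantics. We use only the fact that their truth is determined by the timed word.

\begin{problem}
Show that the protocol of \cite{VD17} realizes transitions of prescribed duration between adjacent cells, and hence executes any timed plan made of such transitions.
\end{problem}

\section{Main Results}\label{sec:main}

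\subsection{Control Design}
We first recall the protocol. Let the system be in $\pi_j$ at $t_0$, let $\pi_{j'}$ be adjacent to $\pi_j$, and let $t_f=t_0+\delta t$ with $\delta t>0$. Choose a $C^1$ reference $x_d=(p_d,\eta_d)$ on $[t_0,\infty)$ with bounded derivative. Its position $p_d$ stays on the segment $[p^c_j,p^c_{j'}]$, starts at $p^c_j$ and equals $p^c_{j'}$ for $t\ge t_f$.

For $m\in\{s,v\}$ and $k=1,\dots,6$, the performance functions are
\[
\rho_{m_k}(t)=(\rho^0_{m_k}-\rho^\infty_{m_k})e^{-l_{m_k}(t-t_0)}+\rho^\infty_{m_k},
\]
with $\rho^0_{m_k}>\rho^\infty_{m_k}>0$ and $l_{m_k}>0$. Put $P_m=\diag(\rho_{m_k})$, and note that $P_m$, $P_m^{-1}$ and $\dot P_m$ are bounded. To an error $e_m\in\mathbb R^6$ we associate the normalized and transformed errors
\begin{equation}\label{eq:err}
\xi_m=P_m^{-1}e_m,\qquad \varepsilon_m=\ln\frac{1+\xi_m}{1-\xi_m}.
\end{equation}

\textbf{Step I.} The pose error is $e_s=x-x_d$. Take $\rho^0_{s_k}=l_0$ for $k\le3$ and $\rho^0_{s_k}>|e_{s_k}(t_0)|$ for $k\ge4$. The reference velocity is $-K\varepsilon_s$, where $K=\diag(g_{s_k})$ and $g_{s_k}>0$.

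\textbf{Step II.} The velocity error is $e_v=\dot x+K\varepsilon_s$. Take $\rho^0_{v_k}>|e_{v_k}(t_0)|$ for all $k$. Agent $i$ applies
\begin{equation}\label{eq:u}
u_i=-c_ig_vJ_i^{-\top}z,\qquad z=P_v^{-1}\diag\Big(\frac{2}{1-\xi_{v_k}^2}\Big)\varepsilon_v ,
\end{equation}
where $g_v>0$ and the load sharing coefficients $c_i\ge0$ sum to one.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as} hold, and let the system be in $\pi_j$ at $t_0$, with any orientation and velocity. For every choice of the design data above, the closed loop \eqref{eq:dyn}, \eqref{eq:u} has a solution. Every maximal solution is defined on $[t_0,\infty)$ and has the following properties.
\begin{enumerate}
\item[(a)] $|e_{m_k}(t)|<\rho_{m_k}(t)$ for all $m,k,t$. The pose stays in a compact set, and $\varepsilon_s,\dot\varepsilon_s,\varepsilon_v,\dot x,\ddot x$ and all $u_i$ are bounded.
\item[(b)] $\mathcal S(t)\subset\pi_j\cup\pi_{j'}$ for all $t\ge t_0$. For $t\ge t_f$, moreover, $\mathcal S(t)\subset\pi_{j'}$ and $\|p(t)-p^c_{j'}\|_\infty<l_0$.
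\item[(c)] The system is in $\pi_{j'}$ at $t_f$, provided that
\begin{equation}\label{eq:term}
\rho_{s_1}(t_f)^2+\rho_{s_2}(t_f)^2+\rho_{s_3}(t_f)^2\le l_0^2 .
\end{equation}
\end{enumerate}
Inequality \eqref{eq:term} can be met for every $\delta t>0$, so the protocol establishes a transition $\pi_j\to\pi_{j'}$ of any prescribed positive duration.
\end{thm}

\begin{proof}
\emph{Coordinates.} Write $a=\varepsilon_s$ and $b=\varepsilon_v$. Solving \eqref{eq:err} for the state gives
\begin{equation}\label{eq:coord}
x=x_d+P_s\sigma(a),\qquad \dot x=-Ka+P_v\sigma(b).
\end{equation}
This is a time-dependent $C^1$ change of coordinates between $\mathbb R^{12}$ and the states at which the protocol is defined. The initial state is one of these, by Definition~\ref{def:in}(ii) and the choice of the $\rho^0_{m_k}$.

Put $D_s=P_s\diag\sigma'(a)$ and $D_v=P_v\diag\sigma'(b)$. By \eqref{eq:u}, $b=D_vz$ and the right side of \eqref{eq:dyn} is $-g_vz$. Differentiating \eqref{eq:coord} thus turns the closed loop into
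\begin{align}
D_s\dot a&=d_s-Ka,\label{eq:a}\\
D_v\dot b&=d_v-g_vM^{-1}z,\label{eq:b}
\end{align}
where
\begin{align*}
d_s&=P_v\sigma(b)-\dot x_d-\dot P_s\sigma(a),\\
d_v&=K\dot a-\dot P_v\sigma(b)-M^{-1}F .
\end{align*}
These equations give $(\dot a,\dot b)$ as a continuous function on all of $[t_0,\infty)\times\mathbb R^{12}$. By Theorem~\ref{thm:ode} a maximal solution exists. Fix any one.

\emph{The error $a$ is bounded.} Since $|\sigma|<1$, the term $d_s$ is bounded. The matrix $D_s$ is diagonal and positive, so \eqref{eq:a} gives
\[
a_k\dot a_k\ge0\quad\Longrightarrow\quad g_{s_k}|a_k|\le|d_{s_k}| .
\]
By Lemma~\ref{lem:max}, each $a_k$ is bounded. Then $D_s^{-1}$ is bounded, hence so is $\dot a$, and by \eqref{eq:coord} the pair $(x,\dot x)$ stays in a compact set. Assumption~\ref{as} now shows that $d_v$ is bounded and that $z^\top M^{-1}z\ge\lambda\|z\|^2$ for a constant $\lambda>0$.

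\emph{The error $b$ is bounded.} By \eqref{eq:b},
\[
b^\top\dot b=z^\top D_v\dot b\le\|z\|\,\big(\|d_v\|-g_v\lambda\|z\|\big),
\]
and therefore
\[
b^\top\dot b\ge0\quad\Longrightarrow\quad g_v\lambda\|z\|\le\|d_v\| .
\]
Since $b=D_vz$ and $D_v$ is bounded, Lemma~\ref{lem:max} shows that $b$ is bounded.

By Theorem~\ref{thm:ode}, the solution is defined on $[t_0,\infty)$. As $b$ is bounded, so is $z=D_v^{-1}b$, and with it $u_i$ and $\ddot x$. The performance bounds are just $|\sigma|<1$. This proves (a).

\emph{The transition.} By (a), $\|p-p_d\|_\infty<l_0$. By \eqref{eq:body}, $\mathcal S(t)$ then lies in the open cube $p_d(t)+(-L,L)^3$. This cube lies in the box $\pi_j\cup\pi_{j'}$ because $p_d(t)\in[p^c_j,p^c_{j'}]$, and it lies in $\pi_{j'}$ once $p_d(t)=p^c_{j'}$. This proves (b). Under \eqref{eq:term},
\[
\|p(t_f)-p^c_{j'}\|^2<\sum_{k=1}^3\rho_{s_k}(t_f)^2\le l_0^2,
\]
which with (b) gives (c). Finally, $\rho^\infty_{s_k}=l_0/4$ and $l_{s_k}=(\ln3)/\delta t$ for $k\le3$ give $\rho_{s_k}(t_f)=l_0/2$, and \eqref{eq:term} holds.
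\end{proof}

\begin{rem}
Of Definition~\ref{def:in}, the proof uses only $\|p(t_0)-p^c_j\|_\infty<l_0$ at the initial time. If Definition~\ref{def:in}(ii) is stated with the maximum norm, part (b) therefore gives the theorem of \cite{VD17} for all parameters, without \eqref{eq:term}.
\end{rem}

\begin{rem}
The remaining signals of the model in \cite{VD17} are bounded as well. The end-effector velocities are $J_i\dot x$, and the agents' equations express the contact forces as continuous functions of $x,\dot x,\ddot x,u_i$ and the disturbances. As in \cite{VD17}, the model is in task space and does not describe the internal motion of redundant arms. The proof in \cite{VD17} uses local Lipschitz continuity of the closed loop, which its hypotheses do not supply. We do not need it, since the conclusions hold for every solution.
\end{rem}

\begin{rem}\label{rem:sing}
Suppose that Assumption~\ref{as} holds only on an open set $U\subset\mathbb M$ of nonsingular poses, and that the motion stays away from singularities, that is, in a closed subset of $\mathbb M$ contained in $U$. The estimates evaluate $M$, $F$ and $J_i$ only along the solution, so they are unchanged. Apply Theorem~\ref{thm:ode} with $E=\{(t,a,b):x_d+P_s\sigma(a)\in U\}$. If $t_{\max}$ were finite, the graph would lie in a compact subset of $E$, so again $t_{\max}=\infty$.
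\end{rem}

\subsection{High-Level Plan Generation}
Assign a positive duration to each ordered pair of adjacent cells. A \emph{timed run} is a sequence $(\pi_{r_n},t_n)_{n\ge1}$ in which $t_1=0$, consecutive cells are adjacent, and $t_{n+1}-t_n$ is the assigned duration. In \cite{VD17}, a run that satisfies a given formula is sought by automata-based methods. The result on its execution, Theorem~3 there, follows at once.

\begin{cor}
Let Assumption~\ref{as} hold, let the word of a timed run satisfy an MITL formula $\phi$, and let the system be in $\pi_{r_1}$ at time $0$. On each interval $[t_n,t_{n+1})$ apply the protocol for $\pi_{r_n}\to\pi_{r_{n+1}}$, initialized at $t_n$ and satisfying \eqref{eq:term}. Then the motion satisfies $\phi$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:main} allows any initial orientation and velocity, so by induction the system is in $\pi_{r_n}$ at $t_n$ for every $n$. The motion thus generates the word of the run.
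\end{proof}

\section{The Terminal Inequality}\label{sec:term}

This section is not needed for the proof above. It shows that no weaker condition on the pose performance functions guarantees arrival for all the remaining data.

\begin{prop}
Let Assumption~\ref{as} hold, and let $x_d$ also have a bounded continuous second derivative. Fix any gains, and any pose performance functions of Step~I that violate \eqref{eq:term}. Then there are an initial state in $\pi_j$, velocity performance functions admissible in Step~II, and a bounded continuous disturbance $w(t)$ such that the closed loop with $F+w$ in place of $F$ has a solution with $\|p(t_f)-p^c_{j'}\|>l_0$.
\end{prop}
\begin{proof}
Put $r=(\rho_{s_1},\rho_{s_2},\rho_{s_3},0,0,0)$, and choose $\theta\in(0,1)$ with $\theta\|r(t_f)\|>l_0$. Take a smooth $\chi:[t_0,\infty)\to[0,\theta]$ with $\chi(t_0)=0$ and $\chi=\theta$ on $[t_f,\infty)$, and consider the curve $x=x_d+\chi r$.

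Along this curve $\|\xi_s\|_\infty\le\theta$, so $\varepsilon_s$ and $e_v$ are bounded. Choose $\rho^0_{v_k}>\rho^\infty_{v_k}>\sup_t|e_{v_k}(t)|$. Then $z$ is bounded and continuous, and so is
\[
w(t)=-g_vz-M(x)\ddot x-F(x,\dot x,t).
\]
With this disturbance the curve solves the closed loop. It starts with $p(t_0)=p^c_j$, and $\|p(t_f)-p^c_{j'}\|=\theta\|r(t_f)\|>l_0$.
\end{proof}

For example, Step~I allows $\rho^\infty_{s_k}=0.6\,l_0$ for $k\le3$, which violates \eqref{eq:term} at every decay rate. The simulation in \cite{VD17} is unaffected. It uses $l_0=0.5$, $\rho^\infty_{s_k}=0.01$, $l_{s_k}=1$ and $\delta t=5$, so that $\rho_{s_k}(t_f)<0.014$ and \eqref{eq:term} holds.

\section{Conclusion and Future Work}\label{sec:con}

In the coordinates \eqref{eq:coord}, the analysis of the protocol of \cite{VD17} reduces to two implications, each saying that an error is bounded whenever it is not decreasing. They give tracking, boundedness and containment under Assumption~\ref{as}, and Euclidean arrival under \eqref{eq:term}. It would be interesting to know whether output-feedback and input-constrained designs admit equally simple coordinates.

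\end{document}
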